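# Approximate Inference under Universal Constraints: Undecidability and No Dichotomy, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic knowledge bases answer a query by conditioning a tuple-independent database on a universally quantified constraint. Exact inference is often #P-hard, so systems such as SlimShot combine lifted inference with sampling. This raises a basic question: which constraints admit polynomial-time inference with a relative error guarantee, on all databases?

In this paper we show that, unless NP = RP, this question has no effective answer, even for constraints without equality, constants, or designated deterministic relations. The set of constraints with a fully polynomial randomized approximation scheme (FPRAS) is $\Sigma^0_2$-complete, so no effective system of sound inference rules covers all of them. Under the same assumption there is no dichotomy: for every computable function without an FPRAS, some constraint neither has an FPRAS nor is as hard to approximate as that function. Both results follow from one unconditional theorem. Every polynomial-time promise on the input graph of a weighted independent set problem can be compiled into a constraint, whose inference problem has no promise and is equivalent under approximation-preserving reductions.

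## 1. INTRODUCTION

Automatically constructed knowledge bases contain uncertain facts, together with rules that relate those facts. A standard model for the facts is a tuple-independent probabilistic database. The rules are expressed by a universally quantified constraint $\Gamma$, and the answer to a query $Q$ is $\mathbf P(Q\mid\Gamma)$. The difficulty lies in the constraint. An existential query alone always has an FPRAS [16], but $\mathbf P(\Gamma)$ can be exponentially small and hard to approximate.

Gribkoff and Suciu's SlimShot [9] samples some relations and sums out the others by lifted inference. Its analysis is based on the *output-tilt*, the ratio between the largest and smallest value that a sample can contribute. The authors note that the method degenerates on some constraints, and ask how to extend it. The natural goal of this program is a complete method, one that handles every constraint for which efficient approximation is possible.

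Two results suggest that this goal is within reach. For exact inference on monotone constraints, Dalvi and Suciu [5] proved that a few lifted rules are complete: when they fail, the problem is #P-hard. For counting constraint satisfaction problems with arbitrary unary weights, Chen et al. [3] proved a decidable classification: each problem is solvable in polynomial time, or is at least as hard to approximate as #BIS, the problem of counting independent sets in bipartite graphs. A probabilistic database also puts an arbitrary weight on each variable, so one might expect a similar theorem for constraints.

In this paper we prove that there is no such theorem, unless NP = RP. We start from any class of graphs that can be recognized in polynomial time. We construct a constraint whose probability is exactly as hard to approximate as a weighted independent set problem on that class. Thus a single constraint, evaluated on *all* databases, can behave like a problem whose inputs have passed an arbitrary polynomial-time test.

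The main obstacle is the upper bound. If the constraint simply describes the test, then a database can make the test's computation uncertain, and summing over the possible computations may itself be hard. Moreover, the database chooses the probability of every auxiliary tuple, so a gadget cannot rely on particular weights. We use three ideas.

First, we connect individuals by *links*, which become almost independent of each other when a parameter called their strength is small. Second, we control the strength with gadgets for which fair coins are extremal. Their sharp bounds cancel exactly, so a link can be strong only if a correct accepting computation is present. Third, we *freeze* the relations describing that computation. Whatever their probabilities, almost all the conditional mass lies on polynomially many instances of these relations, and we can list those instances.

The closest earlier result is due to Gribkoff, Van den Broeck and Suciu [10]. They prove that tractability of exact inference is undecidable for full first-order logic, and conjecture that their lifted rules are complete for constraints. Their reduction is from finite satisfiability, which is decidable for constraints, so it does not apply here. Jaeger [14] and Beame et al. [1] encode computations in sentences with symmetric weights. This yields lower bounds, but not matching algorithms for arbitrary probabilities. Feder and Vardi [8] rule out dichotomies for fragments of existential second-order logic, where the guessed relations carry no weights. Intermediate problems go back to Ladner [17], whose method was adapted to approximate counting by Bordewich [2] and to restricted classes of inputs by Chen, Thurley and Weyer [4]. Our diagonalization follows that method. The new step is the compilation into a constraint.

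The contributions of this paper are the following:

- We compile any polynomial-time class of graphs into an equality-free constraint (Section 3), and prove that the two approximation problems are equivalent (Section 4).
- We show that no algorithm separates the constraints with a deterministic fully polynomial approximation scheme from those that are NP-hard to approximate. This holds even among constraints whose exact evaluation is #P-hard (Section 5.1).
- Assuming NP ≠ RP, we rule out a dichotomy between having an FPRAS and being hard for any fixed computable function without one. We also show that having an FPRAS is $\Sigma^0_2$-complete (Section 5.2).
- Assuming the randomized Exponential Time Hypothesis, we give constraints with prescribed intermediate running times, such as $2^{\Theta(\log^2 n)}$ on a domain of size $n$ (Section 5.3).

## 2. BACKGROUND

A *constraint* is a sentence $\forall\mathbf x\,\varphi(\mathbf x)$ over a relational vocabulary, where $\varphi$ is quantifier-free and has no equality, constants or function symbols. A *query* is defined in the same way with prefix $\exists^*$. It may have free variables, whose values are part of the input.

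### 2.1 Probabilistic Databases

A *database* over $[n]=\{1,\dots,n\}$ lists a rational probability in $[0,1]$ for every ground tuple. A random world contains each tuple independently with that probability. For a fixed constraint $\Gamma$, the problem $\mathrm{PR}(\Gamma)$ is to compute $\mathbf P(\Gamma)$ from the database.

An *approximation scheme* receives an input and $\varepsilon\in(0,1)$, and returns the correct value within a factor $1\pm\varepsilon$, with probability at least $3/4$. It is an FPRAS if its running time is polynomial in the input size and $1/\varepsilon$. A deterministic FPRAS is an FPTAS. An *AP-reduction* from $f$ to $f'$ is an FPRAS for $f$ that may call an approximation scheme for $f'$ as an oracle, with inverse polynomial accuracy [6]. These reductions compose.

We use the following observation to deal with zeros.

**Lemma 2.1.** *Let $z$ be the probability of an event in a database, and let $q$ be the product of the denominators of the tuple probabilities. If $z'\ge0$ and $|z'-z|\le\varepsilon/(16q)$, then a $(1\pm\varepsilon/4)$-approximation of $z'$ yields a $(1\pm\varepsilon)$-approximation of $z$.*

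*Proof.* Either $z=0$ or $z\ge1/q$. Return $0$ if the estimate is below $1/(2q)$, and return the estimate otherwise. ∎

Changing one tuple probability by $\eta$ changes $z$ by at most $\eta$. Hence an approximation algorithm may assume that all tuple probabilities lie strictly between $0$ and $1$.

The next fact is standard. It lets us state our results for $\mathbf P(\Gamma)$ alone.

**Proposition 2.2.** *The following are equivalent, where conditional probabilities are considered only on inputs with $\mathbf P(\Gamma)>0$:*

1. *$\mathrm{PR}(\Gamma)$ has an FPRAS.*
2. *$\mathbf P(Q\mid\Gamma)$ has an FPRAS for every query $Q$.*
3. *$\mathbf P(Q\mid\Gamma)$ has an FPRAS for every single-atom query $Q$.*

*Proof.* Conditioning on ground literals only changes some probabilities to $0$ or $1$. So (1) lets us approximate $\mathbf P(C\wedge\Gamma)$ for any conjunction $C$ of ground literals. By self-reducibility, it also lets us sample approximately from the worlds conditioned on $C\wedge\Gamma$ [15]. A query grounds to a disjunction of polynomially many such $C$, so the Karp–Luby algorithm [16] gives (2). Clearly (2) implies (3).

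Assume (3), and let all probabilities lie in $(0,1)$. An unsatisfiable $\Gamma$ is trivial. A satisfiable one has a model with one element, and copying that element gives a model of every size. Thus $\mathbf P(\Gamma)>0$. Fix the tuples one at a time, each to the value with the larger estimated conditional probability. This produces a model $W$ and, by multiplying the estimates, an approximation of $\mathbf P(W\mid\Gamma)$. Finally, $\mathbf P(\Gamma)=\mathbf P(W)/\mathbf P(W\mid\Gamma)$. ∎

### 2.2 Soft Independent Sets

Let $G$ be a simple graph, with rationals $t_x\in[0,1]$ on its vertices and $\kappa_{xy}\in[0,1]$ on its edges. Let the $T_x$ be independent bits with means $t_x$. Define

$$I(G,t,\kappa)=\mathbf E\Big[\prod_{xy\in E(G)}(1-\kappa_{xy}T_xT_y)\Big].$$

This is the probability of $\forall x\forall y\,\neg(T(x)\wedge \mathit{Friend}(x,y)\wedge T(y))$, when there is one *Friend* tuple of probability $\kappa_{xy}$ for each edge. If $t\equiv1/2$ and $\kappa\equiv1$, it is the fraction of vertex sets that are independent.

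A *promise* $\mathcal G$ is a set of graphs on vertex sets of the form $[m]$, given by a decision algorithm with an explicit polynomial time bound. The problem $\mathrm{IS}(\mathcal G)$ is to compute $I(G,t,\kappa)$ for $G\in\mathcal G$ and arbitrary $t,\kappa$.

### 2.3 Newton's Inequalities and Supermodularity

Let $\pi_j$ be the probability that exactly $j$ of $m$ independent bits are $1$. The bits need not have equal means. Newton's inequalities [12] state that, for $0<j<m$,

$$\frac{\pi_{j-1}}{\binom m{j-1}}\cdot\frac{\pi_{j+1}}{\binom m{j+1}}\le\left(\frac{\pi_j}{\binom mj}\right)^2. \tag{1}$$

In particular, $\pi_{j-1}\pi_{j+1}\le\pi_j^2$.

A set function $h$ is *supermodular* if $h(D\cup D')+h(D\cap D')\ge h(D)+h(D')$ for all $D,D'$. An integer-valued supermodular function, given by an evaluation oracle, can be maximized in time polynomial in the size of the ground set and the bit length of its values [11].

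## 3. COMPILING A PROMISE

The main result is the following.

**Theorem 3.1.** *From a promise $\mathcal G$ one can compute a constraint $\Gamma_{\mathcal G}$ with these properties.*

*(a) There is a deterministic AP-reduction from $\mathrm{PR}(\Gamma_{\mathcal G})$ to $\mathrm{IS}(\mathcal G)$. On a database over $[n]$, it only asks about graphs with at most $n$ vertices.*

*(b) Given an instance $(G,t,\kappa)$ of $\mathrm{IS}(\mathcal G)$ and $n\ge\max(2,|V(G)|)$ in unary, one can compute in polynomial time a database over $[n]$ and a rational $K>0$ such that*

$$\big|\mathbf P(\Gamma_{\mathcal G})/K-I(G,t,\kappa)\big|\le2^{-n^3}.$$

*(c) Computing $\mathbf P(\Gamma_{\mathcal G})$ exactly is #P-hard.*

*In particular, $\mathrm{PR}(\Gamma_{\mathcal G})$ and $\mathrm{IS}(\mathcal G)$ are equivalent under AP-reductions.*

The last assertion follows from (a), (b) and Lemma 2.1, by taking $n$ large enough. In this section we construct $\Gamma_{\mathcal G}$. We prove (a)–(c) in Section 4.

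### 3.1 Links

We start with a unary relation $T$, binary relations $A,B$, and the constraint

$$\forall x\forall y\ \big(T(x)\Rightarrow A(x,y)\vee B(x,y)\big)\wedge\big(T(y)\Rightarrow\neg A(x,y)\vee\neg B(x,y)\big). \tag{2}$$

The pair $A(x,y),B(x,y)$ is the *link* from $x$ to $y$. Suppose its four states $(a,b)$ have weights $\omega(a,b)$. Write

$$L=\omega(0,0),\qquad M=\omega(0,1)+\omega(1,0),\qquad H=\omega(1,1).$$

If $T(x)=i$ and $T(y)=j$, the states allowed by (2) have total weight

$$F(i,j)=M+(1-i)L+(1-j)H.$$

**Definition 3.2.** *The* strength *of a positive $2\times2$ matrix $\omega$ is*

$$\operatorname{str}(\omega)=\sqrt{\frac{\omega(0,0)\,\omega(1,1)}{\omega(0,1)\,\omega(1,0)}}.$$

Strength is multiplicative under entrywise products. It does not change when a row or column is rescaled.

**Lemma 3.3.** *Suppose $M>0$. Put $S=L+M+H$, $\alpha=(M+H)/S$ and $\beta=(M+L)/S$. Then*

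$$F(i,j)=S\alpha^i\beta^j(1-\kappa ij),\qquad\text{where }\ \kappa=\frac{LH}{(M+L)(M+H)}.$$

*If $\omega$ is positive, then $\kappa\le\operatorname{str}(\omega)^2/4$.*

*Proof.* The identity is immediate unless $i=j=1$. In that case it follows from $(M+L)(M+H)=MS+LH$. For the inequality, use $\kappa\le LH/M^2$ and $M^2\ge4\,\omega(0,1)\,\omega(1,0)$. ∎

Thus a link of small strength contributes almost a product of unary factors. The probabilities of $A(x,y)$ and $B(x,y)$ cannot change this, because they only rescale rows and columns.

### 3.2 Gadgets

A *gadget* is a Boolean formula in two terminals $a,b$ and some private variables, called *coins*. The coins are independent, with probabilities in $(0,1)$. The gadget's matrix $g(a,b)$ is the probability that the formula holds.

**Definition 3.4.** *A gadget has* bound $r$ *if:*

- *for all coin probabilities, $g$ is positive and $\operatorname{str}(g)\le r$;*
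- *for fair coins, $g$ is proportional to $\begin{pmatrix}r&1\\1&r\end{pmatrix}$.*

If we conjoin gadgets on the same terminals with disjoint coins, their bounds multiply. We need two basic gadgets. The first, $\mathrm{Damp}_k$, has $2k$ coins and says that exactly $k-1+a+b$ of them are $1$.

**Lemma 3.5.** *$\mathrm{Damp}_k$ has bound $k/(k+1)$.*

*Proof.* Its diagonal entries are $\pi_{k-1}$ and $\pi_{k+1}$, and both other entries are $\pi_k$. By (1), its strength is at most $\binom{2k}{k-1}/\binom{2k}k=k/(k+1)$. For fair coins, $\pi_{k-1}=\pi_{k+1}=\frac k{k+1}\pi_k$. ∎

The second gadget has a parameter $s\in\{0,1\}$. A *half-switch* has four coins. If $j$ of them are $1$, it says

$$j\text{ is odd}\ \ \vee\ \ (j=0\wedge a=0)\ \ \vee\ \ (j=4\wedge b=1)\ \ \vee\ \ (j=2\wedge s=1).$$

$\mathrm{Switch}_s$ is the conjunction of two half-switches with disjoint coins, where $a$ and $b$ are exchanged in the second one.

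**Lemma 3.6.** *$\mathrm{Switch}_0$ has bound $81/80$, and $\mathrm{Switch}_1$ has bound $225/224$. Moreover, let $g_0,g_1$ be their matrices for the same coin probabilities. One can compute in polynomial time a rational $\gamma\ge1$ such that*

$$\gamma/4\ \le\ g_1(a,b)/g_0(a,b)\ \le\ \gamma\qquad\text{for all }a,b. \tag{3}$$

*Proof.* Consider a half-switch, and put $\mu_s=\pi_1+\pi_3+s\pi_2$. Its matrix is

$$h_s(a,b)=\mu_s+(1-a)\pi_0+b\pi_4,$$

and therefore

$$\operatorname{str}(h_s)^2=1+\frac{\pi_0\pi_4}{\mu_s(\mu_s+\pi_0+\pi_4)}.$$

The probabilities of two complementary outcomes of the four coins have product $\pi_0\pi_4$. So their sum is at least $2\sqrt{\pi_0\pi_4}$. The odd outcomes form four complementary pairs, and those with $j=2$ form three. Hence $\mu_s\ge m\sqrt{\pi_0\pi_4}$, where $m=8$ if $s=0$ and $m=14$ if $s=1$. Also $\pi_0+\pi_4\ge2\sqrt{\pi_0\pi_4}$. It follows that

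$$\operatorname{str}(h_s)^2\le1+\frac1{m(m+2)}=\frac{(m+1)^2}{m(m+2)}.$$

Transposing a matrix preserves its strength, so the right-hand side bounds the strength of the full switch. For fair coins, the full matrix is proportional to one with diagonal entries $(m+1)^2$ and other entries $m(m+2)$. This proves both bounds.

For (3), put $\gamma'=1+\pi_2/\mu_0$. Entrywise, the ratio $h_1/h_0=1+\pi_2/h_0$ lies in $[1,\gamma']$. By (1),

$$\gamma'-\frac{h_1}{h_0}\ \le\ \frac{\pi_2(\pi_0+\pi_4)}{\mu_0^2}\ \le\ \frac{\pi_1^2+\pi_3^2}{\mu_0^2}\ \le\ 1.$$

So the ratio is at least $\max(1,\gamma'-1)\ge\gamma'/2$. Let $\gamma$ be the product of the values $\gamma'$ of the two halves. ∎

We now combine these gadgets. Let $\theta=125/126$. Table 1 defines the gadgets used in the construction. Since its damper does not depend on $s$, the gadget $\mathrm{Down}_s$ also satisfies (3).

| Gadget | Definition | Bound |
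|---|---|---|
| $\mathrm{Down}_0$ | $\mathrm{Switch}_0\wedge\mathrm{Damp}_{80}$ | $\frac{81}{80}\cdot\frac{80}{81}=1$ |
| $\mathrm{Down}_1$ | $\mathrm{Switch}_1\wedge\mathrm{Damp}_{80}$ | $\frac{225}{224}\cdot\frac{80}{81}=\theta$ |
| $\mathrm{Up}$ | $\mathrm{Switch}_0\wedge\mathrm{Damp}_{224}$ | $\frac{81}{80}\cdot\frac{224}{225}=\theta^{-1}$ |

Table 1: The bounds of $\mathrm{Down}_1$ and $\mathrm{Up}$ cancel exactly.

### 3.3 Penalties

Next we express the promise by counting. Call a formula *simple* if it is a conjunction of positive atoms, possibly empty, or a single negated atom. A formula comes with a list of variables, some of which may be unused. We write $\#\varphi(D)$ for the number of assignments to that list that satisfy $\varphi$ in the structure $D$. Adding an unused variable multiplies this count by $n$.

A structure with a binary relation $E$ *represents* a graph $G$ if, under some injection of $V(G)$ into its domain, $E$ consists of exactly one ordered pair for each edge of $G$.

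**Lemma 3.7.** *From $\mathcal G$ one can compute a vocabulary $\tau$ containing $E$, simple equality-free formulas $\varphi_i$, and integers $e_j\ge0$ such that*

$$\operatorname{Pen}(D)=\sum_i\#\varphi_i(D)-\sum_jn^{e_j}$$

*has the following properties on $\tau$-structures $D$ over $[n]$, for $n\ge2$.*

1. *$\operatorname{Pen}(D)$ is a nonnegative integer.*
2. *If $\operatorname{Pen}(D)=0$, then $D$ represents some $G\in\mathcal G$. The graph and the injection can be computed in polynomial time.*
3. *Given $G\in\mathcal G$ with at most $n$ vertices, one can compute in time polynomial in $n$ a structure $D$ that represents $G$ and has $\operatorname{Pen}(D)=0$.*

*Proof.* Consider the structures $(<,V,E)$ in which $<$ is a linear order, $E\subseteq\{(x,y)\in V^2:x<y\}$, and the resulting graph on $V$, numbered in increasing order, belongs to $\mathcal G$. This class is closed under isomorphism and decidable in polynomial time. The proof of Fagin's theorem [7] effectively gives a first-order sentence, over a larger vocabulary, whose models with $n\ge2$ have exactly these reducts. The additional relations encode an accepting computation, and can be computed in polynomial time.

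Put this sentence in prenex form, with matrix $\chi$. For each existential variable $y_j$, introduce a relation $F_j(\mathbf x_j,y_j)$, where $\mathbf x_j$ lists the preceding universal variables. Replace equality by a new relation $\mathit{Eq}$. Take the universal closures of

$$\bigwedge_jF_j(\mathbf x_j,y_j)\Rightarrow\chi,\qquad \mathit{Eq}(x,x),\qquad F_j(\mathbf x_j,y)\wedge F_j(\mathbf x_j,y')\Rightarrow \mathit{Eq}(y,y'),$$

and convert them to clauses. For every relation $R$ used so far, add a relation $\bar R$, intended to be its complement. Each clause can then be written as a forbidden conjunction of positive atoms. We also forbid $R(\mathbf v)\wedge\bar R(\mathbf v)$. Finally, impose the equations

$$|R|+|\bar R|=n^{\operatorname{arity}(R)},\qquad|\mathit{Eq}|=n,\qquad|F_j|=n^{|\mathbf x_j|}.$$

(The use of $|\mathit{Eq}|=n$ to define equality also appears in [1].) Let $\operatorname{Pen}$ be the total number of matches of forbidden conjunctions, plus the squared difference between the two sides of each equation. This gives (1).

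If $\operatorname{Pen}(D)=0$, then each $\bar R$ is the complement of $R$, the relation $\mathit{Eq}$ is equality, and each $F_j$ is the graph of a total function. These are Skolem functions for the sentence, which gives (2). Conversely, Skolem functions for a fixed sentence in a given model can be computed in polynomial time, which gives (3).

It remains to expand the squares. A product $|R||R'|$ counts a conjunction of two atoms with disjoint variables. A term $n^{2k}$ counts an empty conjunction. Each remaining term has the form

$$-2n^k|R|=2n^k\cdot\#\neg R-2n^{k+\operatorname{arity}(R)}.$$

So $\operatorname{Pen}$ has the stated form, with repeated terms allowed. ∎

### 3.4 The Constraint

Let $N$ be the number of ground $\tau$-tuples. It is a polynomial in $n$, and $N\ge n^2$. For any polynomial in $n$ with nonnegative coefficients, we can compute a power of $n$ that exceeds it for all $n\ge2$. Choose $d$ with $n^d\ge125(N+n^4)$ for all $n\ge2$. Since $\theta^{-125}\ge2$,

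$$\rho:=\theta^{-n^d}\ \ge\ 2^{N+n^4}. \tag{4}$$

For $x,y\in[n]$, define

$$X_{xy}(D)=n^d\big(2\operatorname{Pen}(D)+2\,[\neg E(x,y)]-1\big),$$

where brackets denote an indicator. By Lemma 3.7, there are simple formulas $\psi_i$ and integers $d_j$ such that

$$X_{xy}(D)=\sum_i\big|\{\mathbf z:D\models\psi_i(x,y,\mathbf z)\}\big|-\sum_jn^{d_j}. \tag{5}$$

Call the pair $(x,y)$ *strong* in $D$ if $\operatorname{Pen}(D)=0$ and $E(x,y)$ holds. Otherwise call it *weak*. Then $\theta^{X_{xy}}=\rho$ for strong pairs, and $\theta^{X_{xy}}\le1/\rho$ for weak pairs.

The constraint $\Gamma_{\mathcal G}$ is the conjunction of (2) and the following sentences, for every $i$, every $j$, and every $R\in\tau$:

$$\forall x,y,\mathbf z\quad\mathrm{Down}_{\psi_i(x,y,\mathbf z)}\big(A(x,y),B(x,y);\ \mathbf U_i(x,y,\mathbf z)\big), \tag{6}$$

$$\forall x,y,\mathbf z\quad\mathrm{Up}\big(A(x,y),B(x,y);\ \mathbf U'_j(x,y,\mathbf z)\big), \tag{7}$$

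$$\forall\mathbf v,\mathbf v',\mathbf z\quad\big(R(\mathbf v)\wedge\neg R(\mathbf v')\Rightarrow W_R(\mathbf v,\mathbf v',\mathbf z)\big)\wedge\big(\neg R(\mathbf v)\wedge R(\mathbf v')\Rightarrow\neg W_R(\mathbf v,\mathbf v',\mathbf z)\big). \tag{8}$$

Here $\mathbf U_i$ and $\mathbf U'_j$ are lists of fresh relations, one for each coin, and $W_R$ is also fresh. Each ground tuple of a fresh relation occurs in exactly one ground instance of (6)–(8). In (6), the formula $\psi_i$ is substituted for the parameter $s$. In (7), the list $\mathbf z$ has length $d_j$.

In (8), the list $\mathbf z$ has length $\ell$, which we choose last. Let $J$ be the total number of ground instances of (6), and put

$$\Delta=N+N^2+2J,\qquad\Lambda=2\Delta+2N.$$

These polynomials do not depend on $\ell$. Choose $\ell$ so that $n^\ell>\Lambda$ for all $n\ge2$.

A conjunction of constraints is equivalent to a constraint, so this completes the construction.

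## 4. INFERENCE

Write $\Gamma=\Gamma_{\mathcal G}$, and fix a database with $n\ge2$. In Sections 4.1–4.3 we assume that all its probabilities lie in $(0,1)$. For a $\tau$-structure $D$, let $w(D)$ be the probability that the random world has $\tau$-part $D$ and satisfies $\Gamma$. Thus $\mathbf P(\Gamma)=\sum_Dw(D)$.

### 4.1 Summing Out the Links

Given $D$, the sentences (8) are independent of the rest of $\Gamma$. Hence

$$w(D)=\mathbf P(D)\cdot\prod_{R,\mathbf v,\mathbf v'}m_{R,\mathbf v,\mathbf v'}(D)\cdot Y(D). \tag{9}$$

Here $Y(D)$ is the probability of (2), (6) and (7), given $D$. Writing $p_{\mathbf z}$ for the probability of $W_R(\mathbf v,\mathbf v',\mathbf z)$, the middle factors are

$$m_{R,\mathbf v,\mathbf v'}(D)=\begin{cases}\prod_{\mathbf z}p_{\mathbf z}&\text{if }R(\mathbf v)\wedge\neg R(\mathbf v'),\\ \prod_{\mathbf z}(1-p_{\mathbf z})&\text{if }\neg R(\mathbf v)\wedge R(\mathbf v'),\\ 1&\text{otherwise.}\end{cases} \tag{10}$$

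Let $\omega_{xy}(a,b)$ be the probability that $A(x,y)=a$ and $B(x,y)=b$, multiplied by the $(a,b)$ entries of all gadgets on that link. By Table 1 and (5), the conjunction of those gadgets has bound $\theta^{X_{xy}(D)}$. Therefore $\operatorname{str}(\omega_{xy})\le\theta^{X_{xy}(D)}$.

Given $D$ and $T$, different links are independent. So $Y(D)$ is the expectation of $\prod_{x,y}F_{xy}(T(x),T(y))$. Apply Lemma 3.3 to every link, including those with $x=y$. Let $p_x$ be the probability of $T(x)$, and put

$$c_x=\prod_y\alpha_{xy}\beta_{yx},\qquad t_x=\frac{p_xc_x}{1-p_x+p_xc_x}. \tag{11}$$

Absorbing the unary factors into the distribution of $T$, we obtain

$$w(D)=K(D)\cdot\mathbf E\Big[\prod_{x,y}(1-\kappa_{xy}T_xT_y)\Big], \tag{12}$$

where the $T_x$ are now independent bits with means $t_x$, and

$$K(D)=\mathbf P(D)\prod_{R,\mathbf v,\mathbf v'}m_{R,\mathbf v,\mathbf v'}(D)\ \prod_{x,y}S_{xy}\ \prod_x(1-p_x+p_xc_x).$$

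For a given $D$, the rationals $K(D)$, $t_x$ and $\kappa_{xy}$ can be computed in polynomial time.

If $\operatorname{Pen}(D)=0$, let $I_D=I(G,t,\kappa)$, where $G\in\mathcal G$ is the graph from Lemma 3.7(2), and $t,\kappa$ are restricted to it. Otherwise let $I_D=1$.

**Lemma 4.1.** $(1-2^{-N})\,K(D)I_D\ \le\ w(D)\ \le\ K(D)I_D$.

*Proof.* By Lemma 3.3, every weak pair has $\kappa_{xy}\le\rho^{-2}$. For every outcome of $T$, the product of the weak factors in (12) therefore lies in $[1-n^2\rho^{-2},1]$. By (4), $n^2\rho^{-2}\le2^{-N}$. The product of the strong factors has expectation $I_D$. ∎

In the terminology of [9], Eq. (12) is importance sampling of $T$, with lifted inference for the links and coins. If $\operatorname{Pen}(D)>0$, its output-tilt is at most $1/(1-2^{-N})$, whatever the tuple probabilities.

### 4.2 Freezing

There are $2^N$ structures $D$. We show that polynomially many suffice. The argument is a quantitative form of a known principle: the maximizers of a strictly supermodular function form a chain [20].

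**Lemma 4.2.** *One can compute in polynomial time a set $\mathcal C$ of at most $(N+1)^{|\tau|}$ structures such that*

$$\sum_{D\notin\mathcal C}w(D)\le2^{-N}\,\mathbf P(\Gamma).$$

*Proof.* We first approximate $Y(D)$ up to a factor independent of $D$. Call a ground instance of (6) *on* if its formula $\psi_i$ holds in $D$. For each ground instance $\nu$, let $\gamma_\nu$ be the number given by (3).

Let $Y_0>0$ be the probability of (2), (6) and (7) when every $\psi_i$ is replaced by false. We will not need to compute it. Both $Y_0$ and $Y(D)$ are sums, over the values of $T,A,B$, of nonnegative multiples of products of gadget entries. Applying (3) to each summand gives

$$4^{-J}\,Y_0\prod_{\nu\text{ on}}\gamma_\nu\ \le\ Y(D)\ \le\ Y_0\prod_{\nu\text{ on}}\gamma_\nu. \tag{13}$$

Replace $Y(D)$ in (9) by $\prod_{\nu\text{ on}}\gamma_\nu$. The result is a product of $N$ factors from $\mathbf P(D)$, at most $N^2$ factors of the form (10), and at most $J$ factors $\gamma_\nu$. Define the integer $\operatorname{score}(D)$ as the sum of $\lfloor\log_2(\cdot)\rfloor$ over these factors. It is computable in polynomial time. By (13),

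$$2^{-\Delta}\ \le\ \frac{w(D)}{Y_0\,2^{\operatorname{score}(D)}}\ \le\ 2^{\Delta}. \tag{14}$$

View $D$ as a set of tuples. We claim that every term of the score is supermodular:

- A term from $\mathbf P(D)$ depends on only one tuple.
- The term for $\nu$ is $\lfloor\log_2\gamma_\nu\rfloor\ge0$ times the indicator of a ground simple formula. A conjunction of positive atoms has a supermodular indicator, and a negated atom depends on only one tuple.
- A term from (10) is zero when its two tuples agree. If $\mathbf v\ne\mathbf v'$, its two other values have sum at most $-2n^\ell$, because $p(1-p)\le1/4$.

Now suppose that $R^D$ and $R^{D'}$ are incomparable for some $R\in\tau$. Choose $\mathbf v\in R^D\setminus R^{D'}$ and $\mathbf v'\in R^{D'}\setminus R^D$. The term for $(R,\mathbf v,\mathbf v')$ vanishes on $D\cup D'$ and $D\cap D'$, and takes its two other values on $D$ and $D'$. Hence

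$$\operatorname{score}(D\cup D')+\operatorname{score}(D\cap D')\ \ge\ \operatorname{score}(D)+\operatorname{score}(D')+2n^\ell. \tag{15}$$

Let $s^*$ be the maximum score, and let

$$\mathcal C=\{D:\operatorname{score}(D)\ge s^*-\Lambda\}.$$

If both $D$ and $D'$ were in $\mathcal C$, then (15) would give $2s^*\ge2s^*-2\Lambda+2n^\ell$. This contradicts the choice of $\ell$. So, for each $R$, the sets $R^D$ with $D\in\mathcal C$ form a chain. It follows that $|\mathcal C|\le(N+1)^{|\tau|}$.

To list $\mathcal C$, first compute $s^*$ by supermodular maximization. Then branch on the $N$ tuples in order. Keep a partial assignment only if its best completion has score at least $s^*-\Lambda$. This test is again a supermodular maximization. Every node kept leads to a member of $\mathcal C$, so at most $(N+1)|\mathcal C|$ nodes are kept.

Finally, (14) applied to a maximizer gives $\mathbf P(\Gamma)\ge Y_02^{s^*-\Delta}$. For $D\notin\mathcal C$, it gives

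$$w(D)\le Y_02^{s^*-\Lambda+\Delta}\le2^{-2N}\,\mathbf P(\Gamma).$$

Summing over at most $2^N$ structures proves the lemma. ∎

### 4.3 The Approximation Algorithm

*Proof of Theorem 3.1(a).* If $n=1$, enumerate the constantly many worlds. Otherwise, by Lemma 2.1, assume that all probabilities lie in $(0,1)$.

If $\varepsilon\le2^{3-N}$, evaluate (12) exactly, for every $D$, by enumerating the outcomes of $T$. The number of terms is $2^{N+n}\le4^N\le64/\varepsilon^2$.

Otherwise $2^{-N}<\varepsilon/8$. Compute $\mathcal C$. For each $D\in\mathcal C$ with $\operatorname{Pen}(D)=0$, ask the oracle for a $(1\pm\varepsilon/4)$-approximation $\hat I_D$ of $I_D$. This is an instance of $\mathrm{IS}(\mathcal G)$ with at most $n$ vertices. For the other $D\in\mathcal C$, set $\hat I_D=1$. Return

$$\sum_{D\in\mathcal C}K(D)\hat I_D.$$

By Lemmas 4.1 and 4.2, the ratio of this value to $\mathbf P(\Gamma)$ lies between $(1-\varepsilon/4)(1-2^{-N})$ and $(1+\varepsilon/4)/(1-2^{-N})$. Both are within $1\pm\varepsilon$. If the oracle is randomized, its success probability is first amplified by taking medians. ∎

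### 4.4 The Reverse Reduction

Identity (12) remains valid when some probabilities are $0$ or $1$, provided every link has $M>0$.

*Proof of Theorem 3.1(b).* By Lemma 3.7(3), compute a structure $D$ that represents $G$ and has $\operatorname{Pen}(D)=0$. Give the $\tau$-tuples probabilities $0$ and $1$ according to $D$. Give all coins and all $W_R$-tuples probability $1/2$. Then $\mathbf P(\Gamma)=w(D)$.

For $(x,y)\notin E$, give $A(x,y)$ probability $1$ and $B(x,y)$ probability $0$. This link has $L=H=0$ and $M>0$, so its factor in the expectation (12) is $1$.

For $(x,y)\in E$, give $A(x,y)$ probability $u/(1+u)$ and $B(x,y)$ probability $1/(1+u)$, for a rational $u>0$ chosen below. Since the coins are fair, the product of the gadget matrices is proportional to $\begin{pmatrix}\rho&1\\1&\rho\end{pmatrix}$. Thus $(L,M,H)$ is proportional to $(\rho,\ u+1/u,\ \rho)$, and the coefficient of this link in (12) is

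$$\kappa'_{xy}=\left(\frac{\rho}{\rho+u+1/u}\right)^2. \tag{16}$$

Put $\delta=2^{-n^4}$. By binary search, find an integer multiple $\sigma$ of $\delta$ in $[\delta,1-\delta]$ with $|\sigma-\sqrt{\kappa_{xy}}|\le\delta$. Set $u=\rho(1-\sigma)/\sigma$. Then $\rho/(\rho+u)=\sigma$, and $u\ge\rho\delta\ge1$ by (4). Consequently,

$$0\le\sigma-\sqrt{\kappa'_{xy}}\le1/\rho\le\delta,$$

and so $|\kappa'_{xy}-\kappa_{xy}|\le4\delta$.

Extend the given $t$ by zero outside $V(G)$. The numbers $c_x>0$ in (11) do not depend on the probabilities of $T$. We can therefore obtain the prescribed $t_x$ by setting

$$p_x=\frac{t_x}{t_x+c_x(1-t_x)}.$$

With $K=K(D)>0$, identity (12) now reads $\mathbf P(\Gamma)=K\cdot I(G,t,\kappa')$. There are at most $n^2/2$ edges, so

$$|I(G,t,\kappa')-I(G,t,\kappa)|\le2n^2\delta\le2^{-n^3}.$$

All numbers used have polynomial bit length. ∎

*Proof of Theorem 3.1(c).* Let $G$ be any graph on $[n]$, with $n\ge2$. It need not belong to $\mathcal G$. Fix $D$ to be the empty structure, so that $r=\theta^{X_{xy}(D)}$ is the same for all pairs.

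Orient the edges of $G$, and choose the other probabilities as in (b), with these oriented edges in place of $E$. Use $t\equiv1/2$ and a common value of $u$. The exact value of $\mathbf P(\Gamma)$ then gives $I(G,1/2,\kappa')$, where $\kappa'$ is (16) with $r$ in place of $\rho$.

The choices $u=1,2,\dots,|E(G)|+1$ give distinct values of $\kappa'$. Since $I(G,1/2,\kappa')$ is a polynomial in $\kappa'$ of degree at most $|E(G)|$, interpolation gives its value at $\kappa'=1$. This counts the independent sets of $G$, which is #P-hard [18]. ∎

## 5. CONSEQUENCES

We apply Theorem 3.1 to three families of promises. We first record the lower bound that we need.

**Lemma 5.1.** *Let $G_0$ have $k$ vertices. Suppose that adding isolated vertices to $G_0$ gives a graph $G\in\mathcal G$ on $n\ge4$ vertices. Then the independence number of $G_0$ can be computed, in time polynomial in $n$, from a factor-2 approximation of $\mathbf P(\Gamma_{\mathcal G})$ on one database over $[n]$.*

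*Proof.* Put $\lambda=2^{k+5}$ and $\kappa\equiv1$. Let $t=\lambda/(1+\lambda)$ on $G_0$, and $t=0$ elsewhere. Write $I=I(G,t,\kappa)$. If the independence number is $a$, then

$$\lambda^a\le(1+\lambda)^kI\le2^k\lambda^a.$$

In particular, $I\ge2^{-k(k+6)}\ge2\cdot2^{-n^3}$. So Theorem 3.1(b) turns the given approximation into a number in $[I/4,3I]$. The intervals $[\lambda^a/4,\ 3\cdot2^k\lambda^a]$ are disjoint for distinct $a$, so this determines $a$. ∎

### 5.1 Undecidability

**Theorem 5.2.** *From a Turing machine $\mathcal M$ one can compute a constraint $\Gamma$, whose exact evaluation is #P-hard, such that:*

- *if $\mathcal M$ does not halt on the empty input, then $\mathrm{PR}(\Gamma)$ has an FPTAS;*
- *if it halts, then $\mathrm{PR}(\Gamma)$ is NP-hard to approximate within a factor of 2.*

*Proof.* Let $\mathcal G$ contain every graph on $[m]$ for which $\mathcal M$ halts within $m$ steps, and take $\Gamma=\Gamma_{\mathcal G}$. If $\mathcal M$ does not halt, then $\mathcal G$ is empty. The algorithm of Theorem 3.1(a) then makes no oracle calls, so it is an FPTAS. If $\mathcal M$ halts, then $\mathcal G$ contains all sufficiently large graphs, and Lemma 5.1 applies. Exact hardness is Theorem 3.1(c). ∎

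Suppose NP ≠ RP. Then the constraints in the second case have no FPRAS, so the constraints with an FPRAS are not recursively enumerable. Now consider any effective system of inference rules, combining lifted inference, sampling, or other techniques. Suppose it is sound, in the sense that every constraint it accepts has an FPRAS. Then it must miss a constraint that even has an FPTAS, since otherwise we could enumerate the machines that do not halt.

### 5.2 No Dichotomy

**Theorem 5.3.** *Assume NP ≠ RP.*

*(a) Let $f$ be any computable function from strings to nonnegative rationals that has no FPRAS. There is a constraint $\Gamma$ such that $\mathrm{PR}(\Gamma)$ has no FPRAS, and $f$ does not AP-reduce to $\mathrm{PR}(\Gamma)$.*

*(b) The set of constraints $\Gamma$ for which $\mathrm{PR}(\Gamma)$ has an FPRAS is $\Sigma_2^0$-complete.*

*Proof.* We follow Ladner's method [17, 2]. Enumerate all randomized oracle machines $\mathcal M_1,\mathcal M_2,\dots$, with explicit clocks polynomial in the input size and $1/\varepsilon$. For a computable target function and a computable oracle, it is decidable whether a machine fails its approximation guarantee on a given input and $\varepsilon$: enumerate its random choices.

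Let $O_m$ be the oracle that computes $I$ exactly on graphs with fewer than $m$ vertices, and returns $0$ on all other questions. For fixed $m$, it runs in polynomial time. For all $i\le m$, both of the following exist.

1. An input, with a graph of at least $m$ vertices, on which $\mathcal M_i$ with oracle $O_1$ fails to approximate $I$. Otherwise we could approximately count independent sets in all graphs, which implies NP = RP [6].
2. An input on which $\mathcal M_i$ with oracle $O_m$ fails to approximate $f$. Otherwise $f$ would have an FPRAS.

We can find these inputs by exhaustive search. Hence there is a computable function $r(m)>m$ that exceeds, for all $i\le m$, the number of vertices found in (1) and the clock bound on the input found in (2).

Put $a_0=1$. Let $a_{j+1}$ be $r(a_j)$ plus the number of steps used to compute it. Given $m$, we can find the index $j$ with $a_j\le m<a_{j+1}$ in time polynomial in $m$, by abandoning any computation of $r$ that exceeds $m$ steps.

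For $Z\subseteq\mathbb N$, let $\mathcal G_Z$ contain all graphs whose number of vertices lies in $[a_j,a_{j+1})$ for some $j\in Z$. This is a promise whenever membership of $j$ in $Z$ is decidable in time polynomial in $j$. We make two observations.

*If $Z$ is infinite, then $\mathrm{IS}(\mathcal G_Z)$ has no FPRAS.* Suppose $\mathcal M_i$ is one. Choose $j\in Z$ with $a_j\ge i$. The failing input from (1), for $m=a_j$, is an instance of $\mathrm{IS}(\mathcal G_Z)$. This is a contradiction.

*If the complement of $Z$ is infinite, then $f$ does not AP-reduce to $\mathrm{IS}(\mathcal G_Z)$.* Suppose $\mathcal M_i$ is a reduction. Choose $j\notin Z$ with $a_j\ge i$. Run $\mathcal M_i$ with an exact oracle on the input from (2), for $m=a_j$. Each graph it asks about belongs to $\mathcal G_Z$ and has fewer than $a_{j+1}$ vertices. So each has fewer than $a_j$ vertices. The run is therefore the same as with $O_{a_j}$, and the guarantee fails. This is again a contradiction.

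For (a), let $Z$ be the even numbers and apply Theorem 3.1.

For (b), having an FPRAS says that some clocked machine passes a decidable test on every input. So the set is in $\Sigma^0_2$. Deciding whether a given machine enumerates a finite set is $\Sigma^0_2$-complete [19]. Given such a machine, let $Z$ be the set of steps at which it prints a new element. Construct $\mathcal G_Z$ as above, with $f=\#\mathrm{SAT}$.

If $Z$ is finite, then $\mathcal G_Z$ is finite, so $\mathrm{PR}(\Gamma_{\mathcal G_Z})$ has an FPTAS by Theorem 3.1(a). If $Z$ is infinite, it has no FPRAS, by the first observation and Theorem 3.1. The construction is effective, which proves (b). ∎

Taking $f=\#\mathrm{SAT}$ rules out a dichotomy between an FPRAS and #SAT-hardness. If #BIS has no FPRAS, taking $f=\#\mathrm{BIS}$ rules out the kind of dichotomy proved in [3].

### 5.3 Intermediate Running Times

We can also prescribe the running time without diagonalization. The randomized Exponential Time Hypothesis implies that no randomized algorithm computes the independence number of $k$-vertex graphs in time $2^{o(k)}$ [13].

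**Theorem 5.4.** *Let $b:\mathbb N\to\mathbb N$ be computable in time polynomial in $n$, with $b(n)/\log n\to\infty$. Suppose that $b(n)\le n$ and $b(n)\le b(n+1)\le b(n)+1$ for all large $n$. Then there is a constraint $\Gamma$ such that, on databases over $[n]$:*

- *$\mathrm{PR}(\Gamma)$ has a deterministic approximation scheme whose running time is $2^{b(n)}$ times a polynomial in the input size and $1/\varepsilon$;*
- *under the randomized Exponential Time Hypothesis, it has no randomized factor-2 approximation whose running time is $2^{o(b(n))}$ times a polynomial in the input size.*

*Proof.* Let $\mathcal G$ contain the graphs on $[m]$ whose edges lie within $[b(m)]$, and take $\Gamma=\Gamma_{\mathcal G}$. Each oracle call in Theorem 3.1(a) can be answered exactly by summing $O(2^{b(n)})$ terms. This gives the upper bound.

For the lower bound, let $G_0$ have $k$ vertices, with $k$ large. Choose the least $n$ with $b(n)=k$. Then $k\le n$ and $n=2^{o(k)}$. Padding $G_0$ to $n$ vertices gives a graph in $\mathcal G$. By Lemma 5.1, the supposed algorithm would compute the independence number of $G_0$ in time $2^{o(k)}$. ∎

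For example, $b(n)=\lceil\log_2^2n\rceil$ gives a constraint whose approximation takes time $n^{\Theta(\log n)}$, up to polynomial factors, under this hypothesis.

### 5.4 Discussion

The assumption NP ≠ RP cannot be removed from the undecidability result: if NP = RP, every function in #P has an FPRAS [6]. By Proposition 2.2, all our statements about the existence of an FPRAS apply equally to query answering conditioned on $\Gamma$.

Our results do not refute the conjecture of [10] about exact inference, because every constraint we construct is #P-hard. A weak link is negligible for approximation, but it still carries enough information for exact interpolation.

## 6. CONCLUSION

We have shown that an equality-free universal constraint can simulate any polynomial-time promise on the graph of a weighted independent set problem, even though the input controls every tuple probability. Unless NP = RP, it follows that approximability of constraints is undecidable, has no dichotomy, and is not captured by any effective combination of sampling and lifted rules.

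The constraints we construct are large, have many variables, and use relations both positively and negatively. The results therefore do not exclude complete methods for restricted fragments, such as monotone or two-variable constraints. A natural next question is how many variables are needed for undecidability.

## 7. REFERENCES

[1] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

[2] M. Bordewich. On the approximation complexity hierarchy. In *WAOA*, 2010.

[3] X. Chen, M. Dyer, L. A. Goldberg, M. Jerrum, P. Lu, C. McQuillan, and D. Richerby. The complexity of approximating conservative counting CSPs. *J. Comput. Syst. Sci.*, 81(1), 2015.

[4] Y. Chen, M. Thurley, and M. Weyer. Understanding the complexity of induced subgraph isomorphisms. In *ICALP*, 2008.

[5] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6), 2012.

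[6] M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38(3), 2004.

[7] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[8] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1), 1998.

[9] E. Gribkoff and D. Suciu. SlimShot: Probabilistic inference for web-scale knowledge bases. Technical report, University of Washington, 2015.

[10] E. Gribkoff, G. Van den Broeck, and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*, 2014.

[11] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2), 1981.

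[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[14] M. Jaeger. Lower complexity bounds for lifted inference. *Theory Pract. Log. Program.*, 15(2), 2015.

[15] M. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 43, 1986.

[16] R. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *FOCS*, 1983.

[17] R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM*, 22(1), 1975.

[18] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12(4), 1983.

[19] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

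[20] D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.
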